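# Locating the Orange from Randomly Drawn Apples: Convergence Rates and Fallible Judges

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how to locate a person's ideal point in $\mathbb R^q$, $q\ge2$, from a stream of comparisons between two alternatives drawn independently from a common density. Kingston and Egerstedt gave a projection observer for this task, and stated that it converges in probability if the answers are correct and the density is positive around the ideal. We show that every density will do. With correct answers and deterministic gains in $[0,2]$, the observer converges almost surely from every starting point exactly when the gains are not summable, and a constant positive gain gives mean error $O(1/k)$ after $k$ comparisons. We then allow wrong answers, still for every density. One observer, storing $q$ numbers and a clock, converges almost surely whenever the answers beat chance by an amount that is bounded below away from ties. Another, storing $O(q)$ numbers, has error $O(1/k)$ in probability when the chance of a wrong answer stays below an unknown constant smaller than $1/2$. For bounded densities of bounded support, no estimator has a better worst-case order in $k$.**

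## I. INTRODUCTION

Suppose that a judge keeps drawing two apples from a barrel and telling us which one better resembles an orange. Can we find the orange if nothing in the barrel looks remotely like it? How long will this take? And what if the judge is sometimes wrong, and we have no room to write the answers down?

Kingston and Egerstedt [1] proposed an observer that stores one feature vector and moves it toward each half-space that it violates. Their Theorem 3.1 asserts convergence in probability for a judge who never errs, provided that the alternatives have a density that is nonzero in a ball around the ideal. No rate is given.

In this paper, we remove the condition on the density in dimension at least two, obtain the rate, and allow the judge to err. The key observation is that two independent draws from the *same* density are fairly often almost equidistant from any given point, however remote. From this we derive the following.

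- Theorem 4.1 gives an exact condition on the gains of the original observer, and a finite-time error bound.
- Theorem 5.1 gives almost sure convergence, with a state of the same size, for a class of fallible judges that includes the Bradley–Terry and Thurstone models.
- Theorem 5.2 retains the rate $1/k$, with linear memory and no logarithmic loss in $k$, when the error probability is bounded away from $1/2$. Neither that bound nor the density has to be known.
- Theorem 6.1 gives matching lower bounds under a regularity condition on the density.

Several earlier lines of work are close to ours. The observer of [1] is a random version of the relaxation method [2], [3]. Almost sure convergence of random projections to a feasible set is well understood [4], [5], but to get a rate one must supply an error bound, and establishing one is our task here. Errors of order $1/k$, in some cases up to logarithms, are known for related recursions in dithered quantization [6], [7] and for a reflecting perceptron with uniform inputs [8].

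For ideal points, uniqueness given a continuum of alternatives is studied in [9]. The closest rates that we know are those of Massimino and Davenport [10] and of Jourdan, Yüce and Flammarion [11]. Their bounds of order $1/k$, up to a logarithm, concern estimators that satisfy all the constraints from correct answers. The alternatives are Gaussian in [10], while [11] imposes geometric hypotheses that are verified for particular families.

For noisy half-space learning, the efficient methods of [12], [13] assume uniform inputs or two-sided bounds on marginal densities, neither of which is available here. Our updates in Section V borrow the leaky perceptron step and its inverse-margin weighting from [14], [15]. Those papers assume a margin and bound the classification error by roughly the maximal noise level, which does not by itself locate the parameter. To our knowledge, the guarantees below for arbitrary densities are new.

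## II. PROBLEM FORMULATION

### A. Questions and Answers

Throughout, $q\ge2$, $|\cdot|$ is the Euclidean norm, $B_\rho=\{x:|x|\le\rho\}$, and $\|X\|_m=(\mathbb E|X|^m)^{1/m}$. The letter $C$ denotes absolute constants, not always the same. The ideal is $\bar\varphi\in\mathbb R^q$, the estimate after $k$ comparisons is $\tilde\varphi^k$, and $d_k=|\tilde\varphi^k-\bar\varphi|$.

Question $k=0,1,\dots$ consists of two points $a^k,b^k$ drawn from a probability density $p$, independently of each other and of the past. The observer does not choose the questions. The answer is an ordering $(\varphi_1^k,\varphi_2^k)$ of the two points, with the declared winner first. We encode it by the affine function

$$L^k(x)=\frac{|\varphi_2^k-x|^2-|\varphi_1^k-x|^2}{2(1+|a^k|+|b^k|)},$$

dropping the index $k$ when convenient. The zero set of $L$ is the hyperplane $H$ that bisects $a$ and $b$. Since $|\nabla L|\le1$, we have $|L(x)|\le\operatorname{dist}(x,H)$. The question determines $L$ up to sign, and the answer is correct when $L(\bar\varphi)>0$. Ties have probability zero.

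### B. Fallible Comparators

Let $\Delta=\big||a-\bar\varphi|-|b-\bar\varphi|\big|$ be the difference in cost between the alternatives. Factoring the difference of squares gives

$$|L(\bar\varphi)|\le(1+|\bar\varphi|)\,\Delta. \tag{1}$$

Let $g:(0,\infty)\to(0,1]$ be nondecreasing. The judge, or *comparator*, has *reliability* $g$ if

$$\Pr(\text{the answer is correct}\mid\text{past, question})\ge\tfrac12\big(1+g(\Delta)\big). \tag{2}$$

Subject to (2), the error probability may depend in any way on the question and the past. The case $g\equiv1$ is that of [1], and $g\equiv\gamma>0$ is bounded, or Massart, noise. The Bradley–Terry and Thurstone models satisfy (2) with $g(\Delta)\to0$ as $\Delta\to0$.

## III. EVERY DENSITY IS INFORMATIVE

The events in this section depend only on the question. The first lemma says that bisectors pass near every point, and do so transversally to every direction.

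*Lemma 3.1:* For every density $p$ and every $\rho>0$, there are $c_1,c_2>0$ such that, for all $x\in B_\rho$, unit vectors $u$, and $0<h\le1$,

$$\Pr\big(|L(x)|\le h,\ |u^T\nabla L|\ge c_2\big)\ge c_1h.$$

*Proof:*

1. *We pass to a uniform distribution.* Choose a bounded set $U\subset B_{R_0}$ of positive volume on which $p\ge p_0>0$, and put $R=R_0+\rho+2$. For $a\in U$, write
$$a-x=Tu+w,\quad w\perp u,\qquad S=\tfrac12|a-x|^2=\tfrac12(T^2+|w|^2).$$
Since $q\ge2$, there is $w_0>0$, independent of $x$ and $u$, such that the tube $\{|w|<w_0,\ |T|\le R\}$ has volume at most $\operatorname{vol}(U)/2$. Let $U'$ be the part of $U$ outside this tube. The law of $(a,b)$ dominates $(p_0\operatorname{vol}(U)/2)^2$ times the uniform law on $U'\times U'$. It therefore suffices to treat independent uniform points of $U'$. Denote their coordinates by $(S,T)$ and $(S',T')$.

2. *Near-ties are frequent.* Partition $[0,R^2/2]$ into at most $R^2/h$ intervals $I$ of length at most $h$. The usual collision bound from Cauchy–Schwarz gives
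$$\Pr(|S-S'|\le h)\ge\sum_I\Pr(S\in I)^2\ge h/R^2.$$

3. *Enough near-ties are transversal.* Polar coordinates in $u^\perp$ turn the volume element into $\omega|w|^{q-3}\,dS\,dT$, where $\omega$ depends only on $q$. On $U'$ we have $w_0\le|w|\le R$. Hence $(S,T)$ has a density bounded by some $M$ independent of $x$ and $u$. For $t=1/(8MR^2)$,
$$\Pr(|S-S'|\le h,\ |T-T'|\le t)\le4Mht=h/(2R^2).$$

Subtracting, the event $\{|S-S'|\le h,\ |T-T'|>t\}$ has probability at least $h/(2R^2)$. On it, $|L(x)|\le h$ and $|u^T\nabla L|\ge t/(1+2R_0)$. ∎

*Lemma 3.2:* For every density $p$ and every $\rho>0$, there are $\lambda>0$ and $\sigma\in(0,1/2]$ such that, for all distinct $x,z\in B_\rho$,

$$\Pr\big(L(x)L(z)<0,\ \min\{|L(x)|,|L(z)|\}\ge\sigma|x-z|\big)\ge\lambda|x-z|. \tag{3}$$

*Proof:* Decrease $c_2$ so that $c_2\le\min\{2,2/\rho\}$. Apply Lemma 3.1 at $(x+z)/2$, with $u=(x-z)/|x-z|$ and $h=c_2|x-z|/4\le1$. On the resulting event, $|L|\le h$ at the midpoint, and $L$ changes by at least $2h$ between the midpoint and either endpoint. This proves (3) with $\sigma=c_2/4$ and $\lambda=c_1c_2/4$. ∎

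The restriction $q\ge2$ is needed. On a line, all ideals lying to the left of the support of $p$ produce the same correct answers.

## IV. THE PROJECTION OBSERVER

Let $\Pi^k$ be the projection onto the half-space $\{L^k\ge0\}$. The observer of [1] is

$$\tilde\varphi^{k+1}=\tilde\varphi^k+\alpha^k\big(\Pi^k\tilde\varphi^k-\tilde\varphi^k\big). \tag{4}$$

For lower bounds only, we call $p$ *regular* if, for some $\Lambda$,

$$\Pr(\operatorname{dist}(x,H)\le h)\le\Lambda h\qquad\text{for all }x\in\mathbb R^q,\ h>0. \tag{5}$$

Bounded densities of bounded support are regular. Indeed, $a-b$ and $(a+b)/2$ then have a bounded joint density of bounded support, and for fixed $a-b$ the event in (5) confines the midpoint to a slab of width $2h$.

*Theorem 4.1:* Let $p$ be any density on $\mathbb R^q$, $q\ge2$, and suppose that all answers are correct. Fix $\tilde\varphi^0\ne\bar\varphi$ and deterministic gains $\alpha^k\in[0,2]$. Put $A_k=\sum_{j<k}\alpha^j$, and take $\lambda,\sigma$ from Lemma 3.2 with $\rho=|\bar\varphi|+d_0$. Then (4) has the following properties.

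(a) For all $m>0$ and $k\ge0$,
$$\|d_k\|_m\le\left(\frac1{d_0}+\frac{\lambda A_k}{\sigma^{-2}+2m}\right)^{-1}. \tag{6}$$

(b) The probability that $\tilde\varphi^k\to\bar\varphi$ is one if $\sum_k\alpha^k=\infty$, and zero otherwise.

(c) If $p$ is regular, then $\mathbb Ed_k\ge\frac12\min\{d_0,\,1/(2\Lambda A_k)\}$.

*Proof:*

1. *The error never grows.* The estimate moves only if $H$ separates it from $\bar\varphi$. In that case, let $v$ and $\tau$ be the distances from $H$ to $\tilde\varphi^k$ and to $\bar\varphi$, respectively. The step has length $\alpha v$, where $\alpha=\alpha^k$, and the normal component of the error changes from $\tau+v$ to $\tau+(1-\alpha)v$. Thus
$$d_{k+1}^2=d_k^2-\alpha(2-\alpha)v^2-2\alpha v\tau. \tag{7}$$
In all cases, $(1-\alpha)d_k\le d_{k+1}\le d_k$. In particular, the estimates stay in $B_\rho$.

2. *The error is almost surely never zero.* To reach $\bar\varphi$ in one step, $a-b$ must be parallel to $\tilde\varphi^k-\bar\varphi$. This has probability zero, because $a-b$ has a density and $q\ge2$.

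3. *The bound (6) holds.* By Lemma 3.2, with conditional probability at least $\lambda d_k$ we have separation with $v,\tau\ge\sigma d_k$. Then (7) gives $d_{k+1}\le e^{-\alpha\sigma^2}d_k$. Put $c=\lambda/(\sigma^{-2}+2m)$. Using $1-e^{-y}\ge y/(1+y)$ and $\alpha\le2$, we obtain
$$\mathbb E[d_{k+1}^m\mid\text{past}]\le d_k^m-mc\alpha\,d_k^{m+1}.$$
For $f_k=\|d_k\|_m$, Jensen's inequality now yields
$$f_{k+1}^m\le f_k^m(1-mc\alpha f_k)\le f_k^m e^{-mc\alpha f_k}.$$
Hence $1/f_{k+1}\ge1/f_k+c\alpha^k$, and summing proves (a).

4. *The gain condition is exact.* If $A_k\to\infty$, then (a) and monotonicity give $d_k\to0$ almost surely. If the gains are summable, choose $n$ such that $\alpha^k\le1/2$ for $k\ge n$. Steps 1 and 2 give $\lim d_k\ge d_n\prod_{k\ge n}(1-\alpha^k)>0$ almost surely.

5. *The rate is exact for regular densities.* Fix $0<\epsilon\le d_0$. By step 1, $\min\{d_k,\epsilon\}$ drops by at most $\alpha\epsilon$ in one step. A drop requires both separation and $|\tau+(1-\alpha)v|<\epsilon$. If $\alpha\le1$, this puts $H$ within $\epsilon$ of $\bar\varphi$. If $\alpha>1$, it puts $H$ within $\epsilon$ of
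$$\bar\varphi+(1-1/\alpha)(\tilde\varphi^k-\bar\varphi),$$
whose distance from $H$ is $|\tau+(1-\alpha)v|/\alpha$. By (5), a drop has conditional probability at most $\Lambda\epsilon$. Therefore $\mathbb Ed_k\ge\epsilon-\Lambda A_k\epsilon^2$. Taking $\epsilon=\min\{d_0,1/(2\Lambda A_k)\}$ proves (c). ∎

Part (b) also corrects [1], where arbitrary gains in $(0,2)$ are allowed: summable gains must be excluded. On the other hand, pure reflections, $\alpha^k=2$, are permitted.

Part (a), and with it convergence for nonsummable gains, also holds for $q=1$ under the hypothesis of [1] that $p>0$ near $\bar\varphi$. The convolution of $\min\{p,1\}$ with itself is then continuous and positive at $2\bar\varphi$, so the midpoint has a density bounded below near $\bar\varphi$. For a small fixed $\sigma\le1/3$, the midpoint therefore lies in $\bar\varphi+[\sigma,2\sigma](\tilde\varphi^k-\bar\varphi)$ with probability at least a constant times $d_k$. This is the estimate that step 3 needs.

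## V. OBSERVERS FOR FALLIBLE COMPARATORS

One wrong answer can throw (4) far from the ideal. We give two remedies. The first keeps a state of dimension $q$, and the second keeps the rate.

### A. A Weighted Observer

An answer is most useful when the current estimate regards the question as nearly tied. Accordingly, we use inverse-margin weights, as in [14], [15]:

$$\tilde\varphi^{k+1}=\tilde\varphi^k+\frac{\eta_k\nabla L^k}{|L^k(\tilde\varphi^k)|+h_k},\qquad \eta_k=\frac1{(k+2)\ln^2(k+2)},\quad h_k=\frac1{\sqrt{k+2}}. \tag{8}$$

The gains $\eta_k$ are summable, which limits the total harm done by biased answers. Lemma 3.1 multiplies the useful drift by $\ln(1/h_k)$, and that product is not summable.

*Theorem 5.1:* For every density $p$ on $\mathbb R^q$, $q\ge2$, every comparator satisfying (2) for some $g$, and all $\bar\varphi$ and $\tilde\varphi^0$, the observer (8) converges to $\bar\varphi$ almost surely.

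*Proof:*

1. *The error converges.* Put $\psi(t)=t\,g(t/(1+|\bar\varphi|))$, which is positive and nondecreasing for $t>0$. By (1) and (2), the mean of $L(\bar\varphi)$ given the past and the question is at least $\psi(|L(\bar\varphi)|)$. Expanding the square in (8) gives
$$d_{k+1}^2\le d_k^2+2\eta_k\frac{L(\tilde\varphi^k)-L(\bar\varphi)}{|L(\tilde\varphi^k)|+h_k}+\frac{\eta_k^2}{h_k^2}.$$
The denominator does not depend on the answer, so
$$\mathbb E[d_{k+1}^2\mid\text{past}]\le d_k^2+2\eta_k+\frac{\eta_k^2}{h_k^2}-2\eta_kG_k(\tilde\varphi^k),\qquad G_k(x)=\mathbb E\frac{\psi(|L(\bar\varphi)|)}{|L(x)|+h_k}.$$
We use the Robbins–Siegmund theorem [16]: if $Z_k,Y_k\ge0$ are adapted and $\mathbb E[Z_{k+1}\mid\text{past}]\le Z_k+\epsilon_k-Y_k$ with summable constants $\epsilon_k\ge0$, then almost surely $Z_k$ has a finite limit and $\sum Y_k<\infty$. Both $\eta_k$ and $\eta_k^2/h_k^2$ are summable. Hence, almost surely, $d_k$ converges and
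$$\sum_k\eta_kG_k(\tilde\varphi^k)<\infty. \tag{9}$$

2. *Away from the ideal, $G_k$ grows at least logarithmically.* Suppose that $|x|\le\rho$ and $|x-\bar\varphi|\ge\epsilon>0$. Put $t_0=\min\{1,c_2\epsilon/2\}$, and apply Lemma 3.1 with $u$ parallel to $x-\bar\varphi$. For $0<t\le t_0$, with probability at least $c_1t$ we have both $|L(x)|\le t$ and $|L(\bar\varphi)|\ge c_2\epsilon-t\ge t_0$. Since $1/(y+h)=\int_y^\infty(t+h)^{-2}dt$, it follows that, once $h_k<t_0$,
$$G_k(x)\ge\psi(t_0)\int_{h_k}^{t_0}\frac{c_1t\,dt}{(t+h_k)^2}\ge\frac{c_1\psi(t_0)}4\ln\frac{t_0}{h_k}.$$

3. *The limit is zero.* On a path where $d_k$ has a positive finite limit, step 2 applies to $\tilde\varphi^k$ for all large $k$, with fixed $\rho$ and $\epsilon$. But $\sum_k\eta_k\ln(t_0/h_k)=\infty$, which contradicts (9). ∎

### B. Duels

To obtain a rate, we must deal with the fact that $p$ may be unbounded. Many bisectors may then pass close to both the estimate and the ideal, and wrong answers to those questions can swamp the useful ones. We therefore let *two* estimates compete, and weight each question by how clearly it separates them.

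A *duel* is played on a closed axis-parallel cube $K$, of side $s$ and diameter $D=s\sqrt q$, along one coordinate. Its parameters are $\beta\in(0,1]$, $h\ge0$ and $\delta\in(0,1)$. Let $K_1,K_2$ be the first and last closed thirds of $K$ in that coordinate. Start with $z_i$ at the center of $K_i$, and with $W=V=0$.

An answer is ignored unless $L(z_1)L(z_2)<0$ and $\mu:=\min_i|L(z_i)|\ge h$. If it is not ignored, put $y_i=\operatorname{sign}L(z_i)$ and update

$$W\leftarrow W+y_1\mu^2,\qquad V\leftarrow V+\mu^2,$$

$$z_i\leftarrow\Pi_{K_i}\!\left(z_i+\frac\beta8\,\frac{\mu^2}{|L(z_i)|}\,(1-\beta y_i)\nabla L\right),\qquad i=1,2, \tag{10}$$

where $\Pi_{K_i}$ is the projection onto $K_i$. The duel stops as soon as

$$V\ge8D^2\big(2+\ln(1/\delta)\big)/\beta^2. \tag{11}$$

It then discards $K_2$ if $W>0$, and $K_1$ otherwise.

Call $(\beta,h)$ *admissible* if every question with $|L(\bar\varphi)|>h/4$ is answered correctly with conditional probability at least $(1+\beta)/2$. The next two lemmas hold conditionally on the history at the time the procedure starts.

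*Lemma 5.1:* Assume (2), let $K\subset B_\rho$ and $h\le\sigma s/3$, and take $\lambda,\sigma$ from Lemma 3.2. The number $N$ of comparisons in a duel, including ignored ones, satisfies

$$\|N\|_4\le\frac{Cq\,(2+\ln(1/\delta))}{\lambda\sigma^2\beta^2s}.$$

If $(\beta,h)$ is also admissible, then the discarded third contains $\bar\varphi$ with probability at most $\delta$.

*Proof:*

1. *The duel is short.* We always have $|z_1-z_2|\ge s/3$. By (3), each question has conditional probability at least $\lambda s/3$ of adding at least $(\sigma s/3)^2$ to $V$. At most $\lceil72q(2+\ln(1/\delta))/(\sigma\beta)^2\rceil$ such questions are needed for (11). Each waiting time is dominated by a geometric variable, so its $\|\cdot\|_4$ norm is at most $C/(\lambda s)$. Minkowski's inequality gives the bound on $N$.

2. *The score obeys a pathwise bound.* Suppose that $\bar\varphi\in K_1$. For an answer that is used, put
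$$\kappa=\mu^2/|L(z_1)|\le\mu,\qquad X=\kappa\big(L(\bar\varphi)-\beta|L(\bar\varphi)|\big).$$
For an ignored answer, put $\mu=X=0$. The vector $F=\kappa(1-\beta y_1)\nabla L$ satisfies $|F|\le2\mu$ and
$$F^T(z_1-\bar\varphi)=\kappa(1-\beta y_1)\big(L(z_1)-L(\bar\varphi)\big)\le\mu^2(y_1-\beta)-X.$$
Projection onto $K_1$ does not increase the distance to $\bar\varphi$. Thus (10) increases $|z_1-\bar\varphi|^2$ by at most
$$\frac\beta4\big(\mu^2(y_1-\beta)-X\big)+\frac{\beta^2\mu^2}{16}.$$
This squared distance is initially at most $D^2$ and is never negative. Summing, we have at all times
$$W\ge\frac34\beta V-\frac{4D^2}\beta+\sum X. \tag{12}$$

3. *The noise term is controlled by $V$.* Condition on the past and the question, which fixes $\mu$, $\kappa$ and $|L(\bar\varphi)|$. Consider an answer that is used. If $|L(\bar\varphi)|>h/4$, admissibility gives $\mathbb EX\ge0$. Otherwise, (2) gives $\mathbb EX\ge-\beta\kappa h/4\ge-\beta\mu^2/4$.

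   Since $L$ vanishes somewhere in $K$, we have $|L(\bar\varphi)|\le D$. So $X$ ranges over an interval of length at most $2\mu D$. Hoeffding's lemma, with $\xi=\beta/(2D^2)$, yields
$$\mathbb Ee^{-\xi X}\le\exp\!\big(\xi\beta\mu^2/4+\xi^2\mu^2D^2/2\big)=e^{\xi\beta\mu^2/2}.$$
Hence $\exp(-\xi(\sum X+\beta V/2))$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it stays below $1/\delta$ forever with probability at least $1-\delta$. On that event,
$$\sum X>-\frac{\beta V}2-\frac{2D^2}\beta\ln\frac1\delta. \tag{13}$$

4. *The correct side wins.* At the stopping time, (11)–(13) give
$$W>\frac{\beta V}4-\frac{2D^2}{\beta}\Big(2+\ln\frac1\delta\Big)\ge0,$$
so $K_1$ is kept. If $\bar\varphi\in K_2$, the same argument applies to $z_2$ and $-W$. If $\bar\varphi$ is in neither third, there is nothing to prove. ∎

### C. A Nested Observer

A *stage* consists of $q$ consecutive duels on the same cube, one for each coordinate. Removing the discarded thirds and taking the closure leaves a cube that is smaller by the factor $r=3/2$.

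A *search of depth $i$* starts from a cube $Q$ of side $\ell$, runs stages numbered $j=i,i-1,\dots,1$, and returns the center of the last cube. Stage $j$ thus starts with side $s_j=\ell r^{j-i}$, and the last cube has side $s_0=\ell r^{-i}$. The duels of stage $j$ use parameters $\beta_j$, $h$ and $\delta_j=e^{-j}/q$.

Because the cubes are nested, badly tuned final stages cannot undo earlier progress. Shrinking domains are used for a similar purpose in [17].

*Lemma 5.2:* Assume (2), $\bar\varphi\in Q\subset B_\rho$ and $h\le\sigma s_0/3$. Let $J\ge0$ be an integer such that $(\beta_j,h)$ is admissible for all $j>J$. Then the error $\Gamma$ and the length $N$ of the search satisfy

$$\|\Gamma\|_2\le3\sqrt q\,s_0r^J,\qquad \|N\|_4\le\frac{Cq^2\ln q}{\lambda\sigma^2s_0}\sum_{j\ge1}\frac{j}{r^j\beta_j^2}. \tag{14}$$

*Proof:* If $\bar\varphi$ survives all stages $j>J$, then $\Gamma\le\sqrt q\,s_0r^J$. By Lemma 5.1, it is first lost at a given stage $j>J$ with probability at most $e^{-j}$, and in that case $\Gamma\le\sqrt q\,s_0r^j$. Since $\sum_{j\ge1}(r^2/e)^j<5$, we obtain $\mathbb E\Gamma^2\le6qs_0^2r^{2J}$. The bound on $N$ follows by summing Lemma 5.1 over all duels. ∎

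The *nested observer* runs searches of depth $1,2,3,\dots$, one after another, each starting from $Q$, with

$$h=0,\qquad \beta_j^2=\min\{1,\ j^3r^{-j}\}. \tag{15}$$

Its estimate is the result of the last completed search, or initially the center of $Q$. It stores $O(q)$ numbers and uses $O(q)$ operations per comparison.

*Theorem 5.2:* Let $p$ be any density on $\mathbb R^q$, $q\ge2$. In (a) and (c), suppose that a cube $Q\subset B_\rho$ of side $\ell$ containing $\bar\varphi$ is given, and take $\lambda,\sigma$ from Lemma 3.2.

(a) If the comparator has reliability $g\equiv\gamma>0$, then the nested observer, which uses neither $p$ nor $\gamma$, converges almost surely, and for all $k\ge1$,
$$\mathbb Ed_k\le\frac{Cq^{5/2}\ln q}{\lambda\sigma^2}\cdot\frac{\ln^3(2/\gamma)}{\gamma^2\,k}. \tag{16}$$
If $\gamma$ is known, the choice $\beta_j=\gamma$ removes the factor $\ln^3(2/\gamma)$.

(b) Suppose that $g\equiv\gamma>0$ and no cube is given. Run (8) on the same stream, and start each search from the unit cube centered at its current estimate. Then $d_k\to0$ almost surely, and $kd_k$ is bounded in probability.

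(c) Suppose that the reliability $g$ is arbitrary, and that $g$ and $\sigma$ are known. For $0<\epsilon\le\ell$, a single search attains root-mean-square error at most $\epsilon$, using an expected number of comparisons at most
$$\frac{Cq^{5/2}\ln q}{\lambda\sigma^2}\cdot\frac1{\epsilon\,g(c\epsilon)^2},\qquad c=\frac{\sigma}{54\sqrt q\,(1+\rho)}.$$

*Proof:*

1. *Only boundedly many stages of a search are badly tuned.* In (a), let $J$ be the largest $j$ with $\beta_j>\gamma$, or zero if there is none. If $J\ge1$, then $r^J<J^3/\gamma^2$, so $J\le C\ln(2/\gamma)$. In either case,
$$r^J\le C\gamma^{-2}\ln^3(2/\gamma).$$
For the choice (15), the series in (14) is at most $\sum_j(jr^{-j}+j^{-2})\le C$.

2. *Part (a) holds.* Let $\Gamma_i$ be the error of search $i$, with $\Gamma_0=d_0$, and let $t_i$ be its completion time. Lemma 5.2 gives
$$\|\Gamma_i\|_2\le3\sqrt q\,\ell r^{J-i},\qquad\|t_i\|_4\le Br^i,\qquad B=\frac{Cq^2\ln q}{\lambda\sigma^2\ell}.$$
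Thus every search ends and $\sum_i\Gamma_i^2<\infty$ almost surely, which proves convergence. Moreover, $d_k\le\sum_{i\ge0}\Gamma_i\mathbf 1\{t_{i+1}>k\}$. By Cauchy–Schwarz and Markov's inequality,
$$\mathbb Ed_k\le3\sqrt q\,\ell r^J\sum_{i\ge0}r^{-i}\min\Big\{1,\Big(\frac{Br^{i+1}}k\Big)^2\Big\}\le\frac{C\sqrt q\,\ell r^JB}k. \tag{17}$$
For the last inequality, split the sum at $r^{i+1}=k/B$ into two geometric series. This proves (16). If $\beta_j=\gamma$, the same calculation applies with $J=0$ and with $B$ multiplied by $\gamma^{-2}$.

3. *Part (b) holds.* Every search ends almost surely, by Lemma 5.1 applied to a ball containing its starting cube. Call a search *good* if that cube contains $\bar\varphi$. This is determined when the search starts, and good cubes lie in $B_\rho$ for $\rho=|\bar\varphi|+\sqrt q$. By Theorem 5.1, almost surely only finitely many searches are not good.

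   Let $\Gamma_i'$ equal $\Gamma_i$ for good searches and zero otherwise. Let $t_i'$ be the total length of the good searches among the first $i$. These variables obey the bounds of step 2, so $d_k\to0$ almost surely. With probability tending to one as $k\to\infty$, the searches that are not good use at most $k/2$ comparisons in total, and the last search completed by time $k$ is good. On that event,
$$d_k\le\sum_i\Gamma_i'\mathbf 1\{t_{i+1}'>k/2\}.$$
The right side has mean $O(1/k)$, as in (17).

4. *Part (c) holds.* Choose the least depth for which $3\sqrt q\,s_0\le\epsilon$. Then $s_0>2\epsilon/(9\sqrt q)$. Set $h=\sigma s_0/3$ and $\beta_j=g(c\epsilon)$ for all $j$. By (1), $|L(\bar\varphi)|>h/4$ implies $\Delta>c\epsilon$, so every stage is admissible. Now apply Lemma 5.2 with $J=0$. ∎

## VI. HOW MUCH BETTER COULD ONE DO?

### A. A Lower Bound

For regular densities, neither unlimited memory nor knowledge of $p$ improves these orders of convergence. The proof is Le Cam's two-point method (see [18]).

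*Theorem 6.1:* Let $p$ satisfy (5), let $g$ be a reliability, and let $|x-z|=\epsilon>0$, where $k\Lambda\epsilon\,g(2\epsilon)^2\le1$. For every estimator based on $k$ comparisons, there is a comparator of reliability $g$, with ideal $x$ or $z$, for which $\Pr(d_k\ge\epsilon/2)\ge1/16$.

*Proof:* If $H$ does not separate $x$ from $z$, let the comparator answer correctly. If it does, then $\Delta\le2\epsilon$ for either ideal, and we let the comparator answer correctly with probability exactly $(1+g(2\epsilon))/2$, independently of the past. Both comparators satisfy (2).

Separation has probability at most $\Lambda\epsilon/2$, by (5) at the midpoint. The Hellinger affinity of the two laws of one comparison is therefore at least
$$1-\frac{\Lambda\epsilon}2\Big(1-\sqrt{1-g(2\epsilon)^2}\Big)\ge1-\frac1{2k}.$$
The laws $P_x,P_z$ of $k$ comparisons thus have affinity at least $1/2$. By Cauchy–Schwarz,
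$$\int\min\{dP_x,dP_z\}\ge\frac12\Big(\int\sqrt{dP_x\,dP_z}\Big)^2\ge\frac18.$$
No estimate is at distance less than $\epsilon/2$ from both points, so the two failure probabilities sum to at least $1/8$. ∎

For $g\equiv\gamma$ and large $k$, the worst-case error over a cube is thus at least of order $1/(\gamma^2k)$. This matches (16) in $k$, and also in $\gamma$ when $\gamma$ is known.

The theorem covers procedures of random length as well. If one had mean length at most $k/64$ and root-mean-square error at most $\epsilon/16$, then stopping it at time $k$ would give failure probability at most $1/32$. Hence, for fixed regular $p$, Theorem 5.2(c) is optimal up to constant factors inside and outside $g$.

### B. Gaussian Apples

As an example, let $p$ be the standard Gaussian density, with $|\bar\varphi|\le\sqrt q$ and correct answers. Run (4) from $\tilde\varphi^0=0$ with $\alpha^k=1$. Step 3 of Theorem 4.1 uses (3) only with distances to $H$ in place of $|L|$, and we compute the constants in that form.

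As noted in [10], $H=\{x:n^Tx=t\}$, where $n$ is uniform on the sphere and $t\sim N(0,1/2)$ is independent of $n$. Let $u$ be the direction of $\tilde\varphi^k-\bar\varphi$, and let $x_0\in B_{2\sqrt q}$ be the midpoint of these two points. Since $\mathbb E(n^Tu)^2=1/q$ and $\mathbb E(n^Tu)^4\le3/q^2$, the Paley–Zygmund and Chebyshev inequalities give

$$\Pr\Big(|n^Tu|\ge\frac1{2\sqrt q}\Big)\ge\frac3{16},\qquad\Pr(|n^Tx_0|>8)\le\frac1{16}.$$

Fix $n$ in the first event but not the second. The event $|t-n^Tx_0|\le d_k/(8\sqrt q)$ then has probability at least $d_k/(C\sqrt q)$. On it, $H$ separates the two points and is at distance at least $d_k/(8\sqrt q)$ from each.

Thus (6) holds with $\sigma=1/(8\sqrt q)$ and $\lambda=1/(C\sqrt q)$. Taking $m=\ln(1/\delta)$ and applying Markov's inequality, we find that, with probability at least $1-\delta$,

$$d_k\le\frac{C\sqrt q\,\big(q+\ln(1/\delta)\big)}k. \tag{18}$$

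This has no factor $\ln k$. It concerns a fixed ideal, whereas the bound in [10] holds for all ideals simultaneously.

The order $q^{3/2}/k$ is optimal, by the cell-counting argument of [10]. Given $k\ge q$ questions, at most $(ek/q)^q$ lists of correct answers are possible. Comparing volumes shows that, if $\bar\varphi$ is uniform on $B_{\sqrt q}$, any estimator comes within $q^{3/2}/(2ek)$ of it with probability at most $2^{-q}$.

## VII. CONCLUSIONS

In two or more dimensions, independent pairs from any density locate an ideal point, wherever it lies, with error of order at most $1/k$ and with linear memory. The original projection observer does this when the answers are correct. The nested observer does it when the error probability is bounded away from $1/2$, even if the bound is unknown.

For the wider class (2), the weighted observer converges without tuning, although we have proved no rate for it. Our rate for that class requires a bounding cube and knowledge of $g$ and $\sigma$. Removing these requirements, and finding the best dependence on $q$ for fallible comparators, are left open.
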